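\documentclass[11pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\He}{He}
\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\pE{\widetilde{\mathrm{E}}}
\def\P{\mathcal{P}}
\def\Q{\mathcal{Q}}
\def\RR{\mathcal{R}}
\def\ind{\mathbf{1}}
\def\eps{\varepsilon}
\def\op{\mathrm{op}}

\title{Learning a Linear Bayes Classifier without Noise Conditions:\\ Isoperimetry Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Benign noise is the model in which the Bayes classifier is linear and nothing else is assumed about the labels. Efficient learners, passive or active, usually need more, such as the Tsybakov condition or a well-specified surrogate loss. Without such conditions, the best known running time for log-concave data is doubly exponential in $1/\eps$, where $\eps$ is the excess risk. We give a proper learner that runs in quasi-polynomial time for every log-concave distribution. In fact it needs no convexity, symmetry or independence. It suffices that the normalized data, possibly after adding Gaussian noise, satisfy a Poincar\'e inequality, and that little mass lies extremely close to the decision boundary. Statistical query lower bounds indicate that quasi-polynomial time is unavoidable. As a consequence, for isotropic log-concave data and a boundary through the origin, an active learner that may abstain matches the Bayes risk with a number of labels nearly logarithmic in $1/\eps$, at every noise level and without prior knowledge. The analysis rests on a new Sudakov-type minoration for Poincar\'e distributions.
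\end{abstract}

\section{Introduction}
Active learning aims to reach the accuracy of the best classifier while paying for few labels. The obstacle is noise near the decision boundary. Under the Tsybakov condition~\cite{Tsy04} with parameter $\kappa>1$, excess risk $\eps$ costs a number of labels polynomial in $1/\eps$~\cite{CN08}. Zhang, Mahdavi and Jin~\cite{ZMJ13} asked whether a computationally tractable learner can do well in this noisy regime. They assume that the Bayes classifier is linear. They also assume that a linear function minimizes a convex surrogate risk, that its norm is known, that the excess risk grows at prescribed rates, and, for exponential savings, that $\kappa$ is below a threshold. Here we keep only the first of these assumptions on the labels. The labels may be fair coin flips on an arbitrary unknown set, so the optimal weight vector need not even be identifiable. We prove three results.
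\begin{itemize}
\item Suppose the data have covariance at least $I$ and Poincar\'e constant $\psi^2$, possibly after Gaussian smoothing, and that all but an $\eps$ fraction have margin $\rho$. Then a linear classifier with excess risk $O(\eps)$ can be found in time $\exp(O(\psi^8\log^5(d\psi/\eps\rho)))$ (Theorem~\ref{thm:main}). For every log-concave distribution this is $\exp(O(\log^5(d/\eps)))$. The theorem also covers Lipschitz images of a Gaussian, bounded product distributions and high-temperature Ising models.
\item Suppose the learner may abstain at a cost $1/2-\gamma$, slightly below that of a random guess. For isotropic log-concave data and a boundary through the origin, $\exp(O(\log^5(d/\gamma)))\cdot\tilde O(\log(1/\eps))$ labels suffice, in quasi-polynomial time (Theorem~\ref{thm:active}). The exponential reduction in $\eps$ thus holds for every $\kappa$, and also when no Tsybakov condition holds.
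\item For a Poincar\'e distribution, the supremum of any family of linear forms is at least its Gaussian counterpart, up to a factor $O(\psi^3\log d)$ and a deviation term (Theorem~\ref{thm:minor}).
\end{itemize}

The main idea is to test many candidates at once. We maintain a pseudo-distribution over corrections to the current classifier, and consider the Gaussian width of the set of its reweighted means. If the width is large, Theorem~\ref{thm:minor} shows that the candidates disagree on almost every instance near the current boundary. Then either the labels refute the pseudo-distribution, or they carry no signal there and we are done. If the width is small, a test that uses no labels refutes it. That test can wrongly penalize the true correction only if a random Gaussian vector reveals a direction correlated with it, and such a direction lets us improve the classifier.

\section{Related Work}
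Efficient learners that approach the Bayes risk fall into two groups. The first relies on a noise condition. For homogeneous halfspaces and isotropic log-concave data, Tsybakov noise can be handled in polynomial time, with a degree that grows with $\kappa$~\cite{DKKTZ21}. Efficient active learners are given in~\cite{ZL21} for $\kappa<2$ and in~\cite{LZ24} for $\kappa<3$. Poincar\'e distributions with further regularity are treated in~\cite{GKSV23}, for Massart noise or with a constant-factor loss in the error. Some assumption on the data is needed, since the distribution-free problem is hard for statistical query (SQ) algorithms even under Massart noise~\cite{DK22}.

The second group makes no assumption on the labels. Polynomial regression~\cite{KKMS08} reaches excess risk $\eps$ for log-concave data in time $d^{2^{\poly(1/\eps)}}$; see the account in~\cite{DKM26}. Faster algorithms reach error $O(\mathrm{opt})+\eps$~\cite{ABL17}, or $(1+c)\,\mathrm{opt}+\eps$ for fixed $c$~\cite{DKM26}. These guarantees leave a constant excess risk when the Bayes risk is constant.

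The closest work is that of Diakonikolas, Kane, Kontonis, Tzamos and Zarifis~\cite{DKKTZ22}, who study benign noise, also called general Massart noise, for Gaussian data. Their algorithm takes time $d^{O(\log(1/\eps))}2^{\poly(1/\eps)}$. They also prove an SQ lower bound of $d^{\Omega(\log(1/\eps))}$, even for homogeneous halfspaces. Their method uses the Hermite expansion, which is not available for the distributions considered here.

Exponential label savings through abstention were discovered by Puchkin and Zhivotovskiy~\cite{PZ21}, whose learner minimizes the empirical binary loss. Zhu and Nowak~\cite{ZN22} give an oracle-efficient learner that needs a model of the conditional probability. Our learner needs neither. It borrows from~\cite{BZ21,PZ21} the device of abstaining where two nearly optimal classifiers disagree, and from~\cite{BL13,ABL17} the shrinking bands.

Several other tools are borrowed. Testing a candidate against nonnegative weight functions comes from~\cite{DKTZ20,CKMY20}. Reweighting pseudo-distributions by powers of Gaussian linear forms comes from~\cite{BKS15,BKS17}. For log-concave vectors, the comparison in Theorem~\ref{thm:minor} is due to Bizeul and Klartag~\cite[Theorem 1.5]{BK25}, who obtain a better factor by stochastic localization. Our proof avoids log-concavity by combining a cumulant expansion~\cite{Bar86} with the iterated noncommutative Khintchine inequality~\cite{HP93}. Appell polynomials were used with the Poincar\'e inequality in~\cite{LL22}. Cumulants and Appell polynomials also appear in the recent proofs of the Kannan--Lov\'asz--Simonovits conjecture~\cite{BKL26,BaK26}.

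\section{Assumptions}
\subsection{Notations}
Let $(X,Y)\in\R^d\times\{\pm1\}$, with $d\ge2$ and $f(x)=\E[Y\mid X=x]$. To allow a threshold, put $n=d+1$, $Z=(X,1)$ and $z=(x,1)$. The binary risk of $w\in\R^n$ is $\ell_b(w)=\Pr(\sgn(w^\top Z)\ne Y)$. The Bayes risk is $\ell_b^*=(1-\E|f|)/2$, and
\[
\ell_b(w)-\ell_b^*=\E\big[|f(X)|\,\ind(\sgn(w^\top Z)\neq\sgn f(X))\big].
\]
We write $G$ for a standard Gaussian vector independent of everything else. A compact set $K$ has support function $h_K(x)=\max_{u\in K}u^\top x$ and Gaussian width $\omega(K)=\E h_K(G)$. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are the $\ell_2$ and $\ell_1$ norms of the entries of a vector or tensor, or of the coefficients of a polynomial. Unless specified otherwise, $C$ and $c$ are positive absolute constants. Throughout, $\eps,\delta,\rho\in(0,1/2)$.

A random vector $X'$ satisfies the \emph{Poincar\'e inequality with constant $\psi^2$} if $\Var F(X')\le\psi^2\,\E\|\nabla F(X')\|^2$ for all locally Lipschitz $F$.

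\subsection{Assumptions}
\begin{itemize}
\item {\bf Assumption (I)}: There is a unit vector $w_*\in\R^n$ with $f(X)\,w_*^\top Z\ge0$ almost surely.
\item {\bf Assumption (II)}: $\|\E X\|\le1$ and $\Cov X\succeq I$. For some centered Gaussian vector $\Gamma$ independent of $X$, possibly zero, $X+\Gamma$ satisfies the Poincar\'e inequality with constant $\psi^2$.
\item {\bf Assumption (III)}: $\Pr(|w_*^\top Z|\le\rho)\le\eps$.
\end{itemize}
Assumption (I) says that the Bayes classifier is linear, and it is the only one that restricts the noise. The learner is given $\psi$, $\rho$ and $\eps$, but not the distribution of $X$. The vector $\Gamma$ is used only in the analysis. Applying the Poincar\'e inequality to linear functions gives $\Cov X+\Cov\Gamma\preceq\psi^2I$, so $\psi\ge1$.

\subsection{Justification for Assumption (II)}\label{sec:II}
Let $X$ have a log-concave density. The empirical mean and covariance of $\poly(d,\log(1/\delta))$ unlabeled instances give, with probability $1-\delta$, an affine map after which $\|\E X\|\le1$ and $I\preceq\Cov X\preceq4I$. This map preserves Assumption (I). Isotropic log-concave distributions have Poincar\'e constant $O(1)$~\cite{BKL26,BaK26}, so Assumption (II) holds with $\Gamma=0$ and $\psi=O(1)$. If one uses only the earlier bound $\psi^2=O(\log d)$~\cite{Kla23}, the exponent $\log^5$ in our log-concave results becomes $\log^9$.

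The assumption also holds, after centering, for any $\psi$-Lipschitz image of a standard Gaussian with covariance at least $I$. The smoothing by $\Gamma$ admits discrete data as well.
\begin{lemma}\label{lem:discrete}
Let $X\in[-1,1]^d$ satisfy $\Cov X\succeq\sigma^2I$ and $\Var F(X)\le A\sum_i\E\Var(F(X)\mid X_{-i})$ for all $F$. Then $(X-\E X)/\sigma$ satisfies Assumption (II) with $\psi^2=(1+e^4A)/\sigma^2$.
\end{lemma}
\begin{proof}
A distribution on $[-1,1]$ convolved with $N(0,1)$ has Poincar\'e constant at most $e^4$~\cite{BGMZ18}. Let $F_1(x)=\E F(x+G)$. Jensen's inequality gives
\[
\E\Var(F_1(X)\mid X_{-i})\le\E\Var(F(X+G)\mid X_{-i},G_{-i})\le e^4\,\E(\partial_iF(X+G))^2 .
\]
By the Gaussian Poincar\'e inequality, $\Var F(X+G)\le\E\|\nabla F(X+G)\|^2+\Var F_1(X)$. Combine these bounds and rescale.
\end{proof}
Product distributions have $A=1$, and high-temperature Ising models have $A=O(1)$~\cite{EKZ22}.

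\subsection{Justification for Assumption (III)}\label{sec:III}
Our bounds stay quasi-polynomial even if $\rho$ is quasi-polynomially small. For log-concave data normalized as above, $\E(w_*^\top Z)^2\ge c$. The inequality $\Pr(|p(X)|\le t(\E p^2)^{1/2})\le Ct$ for affine $p$~\cite{CW01} therefore allows $\rho=c\eps$. For data on $\{\pm1\}^d$, a classifier with integer weights of size at most $R$ can be given a half-integer threshold. This allows $\rho=1/\poly(d,R)$.

\section{Algorithm}
The algorithm proceeds in epochs. Each epoch starts from a vector $w$ and a guess $r$ of the distance $\|w-w_*\|$, and tries to move $w$ closer to $w_*$. Set
\[
L=C_1\psi\log\frac1\eps,\quad W=C_2\psi^4\log d\,\log\frac1\eps,\quad k=\lceil(48W)^2\rceil,\quad B=\psi\sqrt{\frac{2n}{\eps}},\quad\lambda=(7n)^{-2k},
\]
where the constants $C_1,C_2$ are large enough for Lemma~\ref{lem:basics} below and for $W\ge3$. Labels are requested only in the slab $S=S(w,r)=\{x:|w^\top z|\le Lr\}$.

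Candidates have the form $w+rv$, with $v\in\R^n$. Let $\P$ be the convex set of linear functionals $\pE$ on polynomials in $v$ of degree at most $2k+2$ such that
\[
\pE1=1,\qquad\pE p^2\ge0,\qquad\pE[(1-\|v\|^2)q^2]\ge0,\qquad\pE\|v\|^{2k}\ge\tfrac12
\]
whenever $\deg p\le k+1$ and $\deg q\le k$. We identify $\pE$ with the vector of its values on the $N\le(n+1)^{2k+2}$ monomials, and a polynomial with its vector of coefficients. For $\pE\in\P$ define
\[
\Q=\{q:\deg q\le k,\ \pE q^2+\lambda\|q\|^2\le1\},\qquad K=\{\pE[vq^2]:q\in\Q\},\qquad\Phi(g)=\max_{u\in K}|u^\top g|.
\]
Each $\pE$ is subjected to two random tests, and each test is a polynomial in $v$.

\paragraph{The label test.} Let $p_x(v)=(w/r+v)^\top z$. The \emph{region of disagreement} $U$ consists of those $x\in S$ with $\|z\|\le B$ for which there exist $q_x^+,q_x^-\in\Q$ with $\pE[p_x(q_x^\pm)^2]=\pm1$. Draw two instances $x,x'$. If both lie in $U$, request their labels $y,y'$, put $\xi=y'z^\top z'$, and let
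\[
D(v)=-y\,|\xi|\,p_x(v)\,\big(q_x^{-\sgn\xi}(v)\big)^2 .
\]
Otherwise let $D=0$.

\paragraph{The Gaussian test.} Let $m_k=(2k-1)!!$ be the $2k$-th moment of $N(0,1)$. Draw a standard Gaussian $g\in\R^n$. Let $u(g)\in K\cup(-K)$ satisfy $u(g)^\top g=\Phi(g)$, and let
\[
H(v)=\Phi(g)\left((g^\top v)^{2k}/m_k-\|v\|^{2k}\right).
\]

An epoch runs online gradient descent~\cite{Zin03} on these tests, with parameters
\[
\alpha=\frac{\sqrt n+\sqrt k}{(\rho\eps)^2},\quad M=\frac{\alpha B^2(L+\sqrt nB)N}{\lambda}+(2n)^{2k+2},\quad\eta=\frac1{M^2},\quad T=\lceil4NM^2\rceil,\quad\theta=\frac1{160}.
\]
The radius is guessed from the set $\RR$ of numbers $(1-\frac1{4k})^i$, $i=0,1,\dots$, ending with the first one that is at most $\rho/(2L)$. The number of epochs $J$ is the least integer with $(1-\theta^2/2)^{(J-1)/2}\le\min\RR$. Algorithm~\ref{alg:1} lists the steps.

\begin{algorithm}[t]
\caption{Learning with Benign Noise (one run)}\label{alg:1}
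\begin{algorithmic}[1]
\STATE Set $w=0$.
\FOR{$j=1,\dots,J$}
\STATE Draw $r$ uniformly from $\RR$ and record the pair $(w,r)$.
\STATE Let $\pE_1$ be evaluation at a fixed unit vector.
\FOR{$t=1,\dots,T$}
\STATE With fresh randomness, form the tests $D_t,H_t$ and the vector $u_t=u(g_t)$ for $\pE_t$.
\STATE Let $\pE_{t+1}\in\P$ be within distance $\eta/(2\sqrt N)$ of the projection of $\pE_t-\eta(\alpha D_t+H_t)$ onto $\P$.
\ENDFOR
\STATE Replace $w$ by $w\pm\theta ru_t$, with the sign and $t\in\{1,\dots,T\}$ uniformly random.
\ENDFOR
\end{algorithmic}
{\bf Return} the recorded pairs.
\end{algorithm}

Since $\Q$ is an ellipsoid, testing membership in $U$ and finding $q_x^\pm$, $\Phi(g)$ and $u(g)$ are eigenvalue problems of size at most $N$. As usual, we count real arithmetic operations and treat eigenvalue computations as exact. The approximate projection is a semidefinite program over a bounded, strictly feasible set. Each inner step takes time $\poly(N,\log M)$.

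\section{Analysis}
We begin with the geometric consequences of Assumption (II). Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:active} derives the exponential reduction in labels. The longer proofs are in the appendices.

\subsection{Basics}
The Poincar\'e inequality for $X+\Gamma$ implies $\E\exp(|F(X+\Gamma)-\E F(X+\Gamma)|/(C\psi))\le2$ for every $1$-Lipschitz $F$~\cite{GM83}. Let $\bar F(x)=\E F(x+\Gamma)$. By the inequalities of Jensen and Markov,
\begin{equation}\label{eq:conc}
\Pr\big(|\bar F(X)-\E\bar F(X)|>C\psi\log(2/\eps)\big)\le\eps .
\end{equation}
The next theorem supplies a lower bound, which concentration alone does not give.

\begin{thm}\label{thm:minor}
Suppose Assumption (II) holds and $\E X=0$. For every compact subset $K$ of the unit ball of $\R^d$, with probability at least $1-\eps$,
\[
h_K(X)\ge\frac{\omega(K)}{C\psi^3\log d}-C\psi\log\frac1\eps .
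\]
\end{thm}
Some logarithmic loss is necessary. For $X$ uniform on $\{\pm1\}^d$ and $K=\{\pm e_i\}$, we have $h_K(X)=1$, while $\omega(K)$ is of order $\sqrt{\log d}$.

\begin{lemma}\label{lem:basics}
Under Assumption (II), for suitable $C_1,C_2$:
\begin{itemize}
\item[(a)] $\Pr(|v^\top Z|>L)\le\eps$ whenever $\|v\|\le1$, and $\Pr(\|Z\|>B)\le\eps$;
\item[(b)] $\Pr(h_K(Z)<L+1)\le\eps$ for every compact subset $K$ of the unit ball of $\R^n$ with $\omega(K)\ge W$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from (\ref{eq:conc}) for linear $F$, and from $\E\|Z\|^2\le2n\psi^2$. For (b), let $K'$ be the projection of $K$ onto the first $d$ coordinates. Then $\omega(K')\ge W-1$ and $h_K(Z)\ge h_{K'}(X-\E X)-2$. Apply Theorem~\ref{thm:minor}.
\end{proof}

\subsection{Time and Label Complexity without Abstention}\label{sec:main}
Call a pair $(w,r)$ \emph{good} if $\|w-w_*\|\le r$ and $\E[|f|\ind_S]\le5\eps$. Whenever $\|w-w_*\|\le r$, Lemma~\ref{lem:basics}(a) gives
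\begin{equation}\label{eq:outside}
\Pr\big(X\notin S,\ (w^\top Z)(w_*^\top Z)\le0\big)\le\Pr\big(|(w-w_*)^\top Z|>Lr\big)\le\eps .
\end{equation}
A good pair therefore has $\ell_b(w)\le\ell_b^*+6\eps$, however large $r$ may be. The following theorem shows that an epoch can make progress from a pair that is not yet good.

\begin{thm}\label{thm:step}
Suppose Assumptions (I)--(III) hold. Let an epoch start from a pair $(w,r)$ that is not good and satisfies $(1-\frac1{4k})r\le\|w-w_*\|\le r$. With probability at least $5^{-k}$, it ends with a vector $w'$ such that
\[
\|w'-w_*\|^2\le(1-\theta^2/2)\|w-w_*\|^2 .
\]
\end{thm}

\begin{thm}\label{thm:main}
Suppose Assumptions (I)--(III) hold. Using
\[
\exp\left(O\left(\psi^8\log^5\frac{d\psi}{\eps\rho}\right)\right)\log\frac1\delta
\]
examples, and time polynomial in this number, one can compute a list of pairs and a vector $\hat w$ such that, with probability at least $1-\delta$, the list contains a good pair and $\ell_b(\hat w)\le\ell_b^*+7\eps$.

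If $X$ has any log-concave density, Assumption (I) alone suffices, and the bound becomes $\exp(O(\log^5(d/\eps)))\log(1/\delta)$, in addition to the unlabeled instances used for normalization.
\end{thm}
\begin{proof}
If $\|w-w_*\|\le r\le\rho/(2L)$, then every $x\in S$ has $|w_*^\top z|\le\rho$ or $|(w-w_*)^\top z|>Lr$. So $\Pr(S)\le2\eps$, and the pair is good.

Call an epoch \emph{lucky} if $r$ is the least element of $\RR$ with $r\ge\|w-w_*\|$, and either $(w,r)$ is good or the conclusion of Theorem~\ref{thm:step} holds. For this $r$, either $r=\min\RR$ and the pair is good, or $\|w-w_*\|>(1-\frac1{4k})r$. An epoch starting with $\|w-w_*\|\le1$ is thus lucky with conditional probability at least $5^{-k}/|\RR|$. The initial distance is $1$. By the choice of $J$, consecutive lucky epochs record a good pair no later than epoch $J$.

Run Algorithm~\ref{alg:1} independently $\lceil(5^k|\RR|)^J\log(2/\delta)\rceil$ times. With probability $1-\delta/2$, some recorded pair is good. Estimate the risk of every recorded $w$ to within $\eps/2$ on fresh examples, with failure probability $\delta/2$, and return the best.

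Finally, $k=O(\psi^8\log^2d\log^2(1/\eps))$, $J=O(\log(L/\rho))$, $|\RR|=O(kJ)$ and $T=n^{O(k)}\poly(\psi/\eps\rho)$. These give the stated bound. The log-concave case follows from Sections~\ref{sec:II} and~\ref{sec:III}.
\end{proof}

\paragraph{Remark} The SQ lower bound $d^{\Omega(\log(1/\eps))}$ of~\cite{DKKTZ22} already holds with $\psi=1$ and $\rho=c\eps$. Theorem~\ref{thm:main} thus has the right qualitative form, although its power of the logarithm does not match the lower bound.

\subsection{Label Complexity with Abstention}\label{sec:active}
By the lower bounds of~\cite{CN08}, the ordinary excess risk does not in general admit exponential savings. We therefore allow classifiers $\chi:\R^d\to\{-1,0,1\}$, where $0$ means abstention. For $\gamma\in(0,1/2)$ they are charged
\[
\ell_\gamma(\chi)=\Pr(\chi(X)=-Y)+(1/2-\gamma)\Pr(\chi(X)=0).
\]
As in~\cite{PZ21,ZN22}, the benchmark is the risk of the best classifier that never abstains.

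\begin{thm}\label{thm:active}
Suppose $X$ is isotropic log-concave and $f(X)\,a_*^\top X\ge0$ almost surely for a unit vector $a_*\in\R^d$. Let $Q=\exp(C\log^5(d/\gamma))$ and $m=\lceil C\log(1/\eps)\rceil$. There is an active learner that requests at most $Qm\log(m/\delta)$ labels, runs in expected time $Q\cdot\poly(1/\eps,\log(1/\delta))$, and with probability at least $1-\delta$ returns $\chi$ with
\[
\ell_\gamma(\chi)\le\ell_b^*+\eps .
\]
\end{thm}

\paragraph{Remark} The factor $Q$ does not depend on $\eps$ or on the noise. It is much larger than the factor achievable with unbounded computation~\cite{PZ21}. In the running time, however, a polynomial in $d/\gamma$ should not be expected. Taking $\gamma=\eps$ and replacing abstentions by coin flips gives excess risk $2\eps$, so the SQ lower bound of~\cite{DKKTZ22} applies.

\section{Conclusion}
When the data satisfy an isoperimetric condition and are not concentrated at the decision boundary, linearity of the Bayes classifier is enough for learning in quasi-polynomial time. For log-concave data, abstention then gives exponential label savings at every noise level. It remains open whether the SQ bound $d^{\Omega(\log(1/\eps))}$ can be matched in this generality, and whether Assumption (III) can be removed.

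\appendix
\section{Proof of Theorem~\ref{thm:minor}}
Let $X'=X+\Gamma$ and $\Lambda(u)=\log\E e^{u^\top X'}$, which is finite near $0$. Define symmetric tensors $\mathsf C_j$ (normalized cumulants) and $\mathsf A_j(x)$ (Appell polynomials) by
\[
\Lambda(u)=\sum_{j\ge2}\langle\mathsf C_j,u^{\otimes j}\rangle,\qquad e^{u^\top x-\Lambda(u)}=\sum_{j\ge0}\langle\mathsf A_j(x),u^{\otimes j}\rangle .
\]
Comparing Taylor coefficients gives $\mathsf A_0=1$ and, for $j\ge1$ and symmetric $\mathsf T$,
\begin{equation}\label{eq:appell}
\E\mathsf A_j(X')=0,\qquad\partial_i\langle\mathsf A_j,\mathsf T\rangle=\langle\mathsf A_{j-1},\mathsf T(e_i,\cdot)\rangle,\qquad\E[X'\otimes\mathsf A_j(X')]=(j+1)\mathsf C_{j+1}.
\end{equation}
The last identity comes from $\E[X'e^{u^\top X'-\Lambda(u)}]=\nabla\Lambda(u)$. The Poincar\'e inequality and induction give $\E\langle\mathsf A_j(X'),\mathsf T\rangle^2\le\psi^{2j}\|\mathsf T\|^2$. This extends to all $\mathsf T$, because symmetrization does not increase the norm.

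\paragraph{Bounding the cumulants.} We claim that for $a,b\ge1$, the tensor $\mathsf C_{a+b}$, viewed as a $d^a\times d^b$ matrix, satisfies
\begin{equation}\label{eq:flat}
\|\mathsf C_{a+b}\|_\op\le\psi^{a+b}.
\end{equation}
By Cauchy--Schwarz, the matrix $\mathsf B_{ab}=\E[\mathsf A_a(X')\otimes\mathsf A_b(X')]$ has operator norm at most $\psi^{a+b}$. Multiplying two copies of the generating function and taking expectations,
\[
\Lambda(u+v)-\Lambda(u)-\Lambda(v)=\log\Big(1+\sum_{a,b\ge1}\langle\mathsf B_{ab},u^{\otimes a}\otimes v^{\otimes b}\rangle\Big).
\]
Compare the parts of degree $a$ in $u$ and $b$ in $v$. The matrix $\binom{a+b}a\mathsf C_{a+b}$ equals
\[
\sum_{l\ge1}\frac{(-1)^{l-1}}l\sum_{\substack{a_1+\dots+a_l=a,\ b_1+\dots+b_l=b\\a_i,b_i\ge1}}\mathsf B_{a_1b_1}\otimes\dots\otimes\mathsf B_{a_lb_l},
\]
multiplied on both sides by the orthogonal projections onto symmetric tensors. Each Kronecker product has operator norm at most $\psi^{a+b}$. Their number is $\sum_l\binom{a-1}{l-1}\binom{b-1}{l-1}=\binom{a+b-2}{a-1}\le\binom{a+b}a$. This proves (\ref{eq:flat}).

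\paragraph{Contracting with a Gaussian.} Let $\He_j$ be the Hermite tensors, defined by $e^{u^\top x-\|u\|^2/2}=\sum_j\langle\He_j(x),u^{\otimes j}\rangle/j!$. We claim that for $j\ge1$,
\begin{equation}\label{eq:chaos}
\E\|\mathsf C_{j+2}(\He_j(G),\cdot,\cdot)\|_\op\le\psi^2\big(C\psi\sqrt{j\log d}\big)^j .
\end{equation}
Write $G=(G_1+\dots+G_j)/\sqrt j$, with independent standard Gaussian vectors $G_i$. With $u=\sum_iu_i/\sqrt j$, we have $\E[\prod_ie^{u_i^\top G_i-\|u_i\|^2/2}\mid G]=e^{u^\top G-\|u\|^2/2}$. The multilinear terms give $\He_j(G)=j^{j/2}\,\E[G_1\otimes\dots\otimes G_j\mid G]$. By Jensen's inequality, it suffices to bound $V=\mathsf C_{j+2}(G_1,\dots,G_j,\cdot,\cdot)$.

The noncommutative Khintchine inequality~\cite[Section 9.8]{Pis03} states that, for $p\ge2$, matrices $M_i$ and independent standard Gaussians $g_i$,
\[
\E\Big\|\sum_ig_iM_i\Big\|_{S_p}^p\le(C\sqrt p)^p\Big(\|[M_1\ \cdots\ M_d]\|_{S_p}^p+\|[M_1^\top\ \cdots\ M_d^\top]\|_{S_p}^p\Big),
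\]
where $S_p$ denotes the Schatten norm. Apply it to $G_1,\dots,G_j$ in turn. Each application moves one tensor index to the rows or to the columns. We end with $2^j$ matrices of the kind bounded in (\ref{eq:flat}), each of rank at most $d^{j+2}$. Hence
\[
\E\|V\|_\op^p\le(C\sqrt p)^{pj}\,2^jd^{j+2}\psi^{(j+2)p}.
\]
Taking $p=2\lceil\log d\rceil$ proves (\ref{eq:chaos}).

\paragraph{An approximate integration by parts.} Write $h=h_K$, $\omega=\omega(K)$ and $h_s(x)=\E h(x+sG)$. Let $s\ge s_0:=C_0\psi^3\log d$, with $C_0$ a large constant. Put $t=s/\sqrt2$ and $m=\lceil\log d\rceil+3$. Let $\Gamma'$ be an independent centered Gaussian vector with covariance $t^2I-\Cov\Gamma\succeq0$, and let $\Psi(x)=\E h(x+\Gamma'+tG)$. Then $\Psi$ is smooth and $1$-Lipschitz, and $h_s(x)=\E\Psi(x+\Gamma)$. Bessel's inequality $\|\E[\He_m(G)F(G)]\|^2\le m!\,\E F(G)^2$, applied to each $\partial_ih$, gives $\|\nabla^{m+1}\Psi\|^2\le m!/t^{2m}$ everywhere.

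Define
\[
R_i=\partial_i\Psi-\sum_{j<m}\langle\mathsf A_j,\E\nabla^j\partial_i\Psi(X')\rangle .
\]
By (\ref{eq:appell}), all derivatives of $R_i$ of order less than $m$ have mean zero at $X'$, and $\nabla^mR_i=\nabla^m\partial_i\Psi$. Applying the Poincar\'e inequality $m$ times yields $\sum_i\E R_i(X')^2\le m!(\psi/t)^{2m}$. Multiply the definition of $R_i$ by $X_i'$, sum over $i$, and use (\ref{eq:appell}) and Cauchy--Schwarz:
\[
\E[X'^\top\nabla\Psi(X')]\ge\sum_{j=2}^mj\langle\mathsf C_j,\E\nabla^j\Psi(X')\rangle-\psi\sqrt d\,(\psi\sqrt m/t)^m .
\]
The subtracted term is at most $1$. We have $2\mathsf C_2=\Cov X+\Cov\Gamma$, and Gaussian integration by parts gives $\E[\Gamma^\top\nabla\Psi(X')]=\langle\Cov\Gamma,\E\nabla^2\Psi(X')\rangle$. So the contributions of $\Gamma$ cancel.

Let $\mathsf J=\nabla^2h_t(X+tG)$, which is positive semidefinite because $h$ is convex. Since $h_s(x)=\E h_t(x+tG)$,
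\[
\E\nabla^{j+2}\Psi(X')=\E\nabla^{j+2}h_s(X)=t^{-j}\,\E[\He_j(G)\otimes\mathsf J].
\]
Using $\Cov X\succeq I$, we obtain
\begin{equation}\label{eq:ibp}
\E[X^\top\nabla h_s(X)]\ge\E\tr\mathsf J-\E\big[\|\mathsf M\|_\op\tr\mathsf J\big]-1,\qquad\mathsf M=\sum_{j=1}^{m-2}\frac{j+2}{t^j}\,\mathsf C_{j+2}(\He_j(G),\cdot,\cdot).
\end{equation}
By (\ref{eq:chaos}), $\E\|\mathsf M\|_\op\le\psi^2\sum_{j\ge1}(j+2)(C\psi\log d/t)^j\le1/8$ when $C_0$ is large. Moreover, $\nabla h$ lies in the convex hull of $K$. Hence $\tr\nabla^2h_t(x)=t^{-1}\E[G^\top\nabla h(x+tG)]\le\omega/t$ for every $x$.

\paragraph{Completing the proof.} Let $\varphi(s)=\E h_s(X)$. Then $\varphi'(s)=\E[G^\top\nabla h(X+sG)]=s\,\E\tr\mathsf J$. Euler's identity $h(x)=x^\top\nabla h(x)$ shows that the left side of (\ref{eq:ibp}) is $\varphi(s)-s\varphi'(s)$. We claim that
\begin{equation}\label{eq:ode}
\varphi(s)-s\varphi'(s)\ge\frac\omega{4s}-1\qquad(s\ge s_0).
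\end{equation}
If $\varphi'(s)\ge\omega/2$, then (\ref{eq:ibp}) gives the lower bound $\frac\omega{2s}-\frac{\sqrt2\,\omega}{8s}-1$. Otherwise we use $\varphi(s)\ge s\omega$, which follows from Jensen's inequality and $\E X=0$, and get the lower bound $s\omega/2$. Both imply (\ref{eq:ode}).

Let $\Theta=2h_{s_0}-h_{2s_0}$. Since $x+s_0G$ is the midpoint of $x$ and $x+2s_0G$, convexity gives $h\ge\Theta$. By (\ref{eq:ode}),
\[
\E\Theta(X)=2s_0\int_{s_0}^{2s_0}\frac{\varphi(s)-s\varphi'(s)}{s^2}\,ds\ge\frac\omega{8s_0}-1 .
\]
Finally, $\Theta(x)=\E F(x+\Gamma)$ for a $3$-Lipschitz function $F$. The theorem follows from (\ref{eq:conc}). \qed

\section{Proof of Theorem~\ref{thm:step}}
Let $v_*=(w_*-w)/r$. Then $\frac12\le\|v_*\|^{2k}\le1$, so evaluation at $v_*$ is an element $\pE_*$ of $\P$.

Fix $\pE\in\P$. From $\pE[\|v\|^2q^2]\le\pE q^2$ and induction, $\pE\|v\|^{2j}\le1$ for $j\le k+1$. So squares of monomials have value at most $1$, and by Cauchy--Schwarz every monomial has value in $[-1,1]$. Thus $\P$ has diameter at most $2\sqrt N$. For a unit vector $a$ and $q\in\Q$, expanding $\pE[\|v-a\|^2q^2]\ge0$ gives $\pE[(a^\top v)q^2]\le\pE q^2\le1$. Hence $K$ is a compact subset of the unit ball, and it contains $0$. In the next two paragraphs, $\E$ averages over the tests with $\pE$ fixed.

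\paragraph{The label test.} By construction, $\pE D=yy'z^\top z'\,\ind_U(x)\ind_U(x')$. Therefore
\[
\E[\pE D]=\big\|\E[f(X)Z\ind_U]\big\|^2\ge0 .
\]
Also, $D(v_*)$ equals $-y\,w_*^\top z$ times a nonnegative function of $(x,x',y')$. So Assumption (I) gives $\E D(v_*)\le0$.

Suppose $\omega(K)\ge W$. If $x\in S$ and $h_K(z)\ge L+1$, then some $q\in\Q$ has $\pE[p_xq^2]\ge-L+(L+1)=1$. Scaling $q$ down gives $q_x^+$. In the same way, $h_{-K}(z)\ge L+1$ gives $q_x^-$. Lemma~\ref{lem:basics} now yields $\Pr(S\setminus U)\le3\eps$. Since $(w,r)$ is not good, $\E[|f|\ind_U]\ge2\eps$. By Assumptions (I) and (III),
\[
\big\|\E[fZ\ind_U]\big\|\ge\E\big[|f|\,|w_*^\top Z|\,\ind_U\big]\ge\rho\eps .
\]
We have shown that
\begin{equation}\label{eq:wide}
\omega(K)\ge W\quad\Longrightarrow\quad\alpha\,\E[\pE D]\ge\sqrt n+\sqrt k .
\end{equation}

\paragraph{The Gaussian test.} Let $P(g)=\pE(g^\top v)^{2k}/m_k\ge0$. Then $\E P=\pE\|v\|^{2k}\in[\frac12,1]$. Since $P$ is homogeneous of degree $2k$, $\E[\|g\|^2P]=(n+2k)\E P$. So the event
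\[
\mathcal E=\{P(g)\ge1/8,\ \|g\|^2\le8(n+2k)\}
\]
satisfies $\E[P\ind_{\mathcal E}]\ge\frac12-\frac18-\frac18=\frac14$.

Fix $g\in\mathcal E$. Write $s=g^\top v$, $a_j=\pE s^{2j}$ and $\tau=\sqrt k/2$. As $m_k\ge(k/e)^k\ge8(k/4)^k$, we have $a_k\ge\tau^{2k}$. The univariate polynomial $(k-1)s^{2k}+\tau^{2k}-k\tau^2s^{2k-2}$ is nonnegative, and hence a sum of squares. Applying $\pE$ gives $\tau^2a_{k-1}\le a_k$.

Let $q_\pm=s^{k-1}(s\pm\tau)$. Since $\|q_\pm\|\le(\|g\|_1+\tau)^k\le(7n\tau)^k$, we have $\lambda\|q_\pm\|^2\le a_k$. By the definition of $\Phi$ and homogeneity,
\[
4\tau a_k=\pE[sq_+^2]-\pE[sq_-^2]\le\Phi(g)\sum_\pm\big(\pE q_\pm^2+\lambda\|q_\pm\|^2\big)\le\Phi(g)\,(4a_k+2\tau^2a_{k-1})\le6a_k\Phi(g).
\]
So $\Phi\ge\sqrt k/3$ on $\mathcal E$, and
\[
\E[\pE H]\ge\E[\Phi P]-\E\Phi\ge\sqrt k/12-\E\Phi .
\]
We always have $\E\Phi\le\sqrt n$. If $\omega(K)<W$, then $\E\Phi\le2W\le\sqrt k/24$. Together with (\ref{eq:wide}), this proves
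\begin{equation}\label{eq:refute}
\E\big[\pE(\alpha D+H)\big]\ge\sqrt k/24\qquad\text{for every }\pE\in\P .
\end{equation}

\paragraph{Bounding the regret.} Let $F_t=\alpha D_t+H_t$. The norm $\|\cdot\|_1$ is submultiplicative, and $\|q\|_1^2\le N/\lambda$ on $\Q$. Hence
\[
\|D\|\le B^2(L+\sqrt nB)N/\lambda,\qquad\|H\|\le\|g\|_1^{2k+1}/m_k+n^k\|g\| .
\]
Minkowski's inequality gives $\E\|g\|_1^{4k+2}\le n^{4k+2}m_{2k+1}$, and
\begin{equation}\label{eq:moment}
\frac{m_{2k+1}}{m_k^2}=(4k+1)\binom{4k}{2k}\Big/\binom{2k}k\le5k\,4^k .
\end{equation}
It follows that $\E\|F_t\|^2\le M^2$. Projection does not increase the distance to $\pE_*$, and its inexactness adds at most $2\eta$ to the squared distance. Thus
\[
\|\pE_{t+1}-\pE_*\|^2\le\|\pE_t-\pE_*\|^2-2\eta\big(\pE_tF_t-F_t(v_*)\big)+\eta^2\|F_t\|^2+2\eta .
\]
From now on let $t$ be uniform in $\{1,\dots,T\}$, and let $\E$ average over everything. Summing the last inequality gives
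\[
\E\big[\pE_tF_t-F_t(v_*)\big]\le\frac{2N}{\eta T}+\frac{\eta M^2}2+1\le2 .
\]
By (\ref{eq:refute}), $\E D_t(v_*)\le0$ and $\sqrt k\ge120$,
\begin{equation}\label{eq:H}
\E H_t(v_*)\ge\sqrt k/24-2\ge\sqrt k/40 .
\end{equation}

\paragraph{Extracting a direction.} Let $e=v_*/\|v_*\|$, and write $g=g_\perp+\zeta e$, where $\zeta\sim N(0,1)$ is independent of $g_\perp$. For fixed $\pE$,
\[
\Phi(g)=u(g)^\top g\le\Phi(g_\perp)+|\zeta|\,|u(g)^\top e| .
\]
Independence and Jensen's inequality give $\E[\Phi(g_\perp)\zeta^{2k}]/m_k=\E\Phi(g_\perp)\le\E\Phi(g)$. Since $H(v_*)=\|v_*\|^{2k}\Phi(g)(\zeta^{2k}/m_k-1)$, it follows that
\[
\E H_t(v_*)\le\E\big[|\zeta_t|^{2k+1}|u_t^\top e|\big]/m_k .
\]
Let $\pi_0=\Pr(|u_t^\top e|\ge\theta)$, and split the expectation according to this event. We have $\E|\zeta|^{2k+1}\le\sqrt{m_km_{k+1}}\le2\sqrt k\,m_k$. With Cauchy--Schwarz, (\ref{eq:moment}) and (\ref{eq:H}), this yields
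\[
\sqrt k/40\le2\theta\sqrt k+\sqrt{5k\,4^k\pi_0}.
\]
So $\pi_0\ge4^{-k}/32000$. With probability at least $\pi_0/2\ge5^{-k}$, the signed vector $u=\pm u_t$ chosen by the algorithm has $u^\top e\ge\theta$. In that case, since $\Delta=\|w-w_*\|$ lies in $[3r/4,r]$,
\[
\|w+\theta ru-w_*\|^2\le\Delta^2-2\theta^2r\Delta+\theta^2r^2\le\Delta^2-\theta^2r^2/2\le(1-\theta^2/2)\Delta^2 .
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:active}}
For a unit vector $a$, write $\chi_a(x)=\sgn(a^\top x)$, and let $\chi_*=\chi_{a_*}$. We use three known facts about an isotropic log-concave distribution.
\begin{itemize}
\item[(i)] Its one-dimensional marginals have density at most $1$, and at least $c$ on $[-c,c]$. Its two-dimensional marginals have density at most $Ce^{-c\|x\|}$~\cite{LV07,KLT09}.
\item[(ii)] $c\|a-a_*\|\le\Pr(\chi_a\ne\chi_*)\le C\|a-a_*\|$. The lower bound is~\cite[Lemma 3]{BL13}, and the upper bound follows from (i).
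\item[(iii)] For every small enough $\eps'$, given examples whose labels differ from $\chi_*$ with probability at most $c\eps'$, one can find a unit vector $a$ with $\Pr(\chi_a\neq\chi_*)\le\eps'$, with probability $1-\delta$, in time $\poly(d,1/\eps',\log(1/\delta))$~\cite{ABL17}.
\end{itemize}
Let $\beta=c_0\gamma^2$ and $b=C_3\log(1/\beta)$, where $C_3$ is large and $c_0$ is then chosen small. The learner works in at most $m$ stages, and every randomized step is run with failure probability $\delta/(5m)$. A stage starts with a unit vector $a$ and a bound $r\ge\|a-a_*\|$. Initially $a$ is arbitrary and $r=2$. Each stage either stops with a classifier of risk at most $\ell_b^*$, or halves $r$.

\paragraph{Localization.} Let $V=\{x:|a^\top x|\le br\}$. By (i), $cr\le\Pr(V)\le2br$. If $x\notin V$ and $\chi_a(x)\ne\chi_*(x)$, then $|(a-a_*)^\top x|>br$. So the projection of $x$ onto a plane containing $a$ and $a_*$ has norm greater than $b$. It also lies in a double wedge of angle at most $2r$. By (i),
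\begin{equation}\label{eq:band}
\Pr(X\notin V,\ \chi_a\ne\chi_*)\le Cre^{-cb}\le\beta\Pr(V).
\end{equation}

The conditional distribution $\nu$ of $X$ given $V$ is log-concave, and we can sample from it without requesting labels. Apply Theorem~\ref{thm:main} to $\nu$ with accuracy $\beta/5$. Turn each pair $(w,r')$ in its list into the classifier that abstains on $S(w,r')$ and predicts with $w$ elsewhere. By (\ref{eq:outside}), the list contains a classifier $\chi_1$ with
\[
\nu(\chi_1=-\chi_*)\le\beta,\qquad\E_\nu[|f|\,\ind(\chi_1=0)]\le\beta .
\]

\paragraph{Selection.} Define $\Delta(\chi)=\frac12\E_\nu[(\chi_*-\chi)f]$. The integrand is nonnegative, and $\Delta(\chi_1)\le2\beta$. Using fresh labels, estimate $\frac12\E_\nu[\chi Y]=\frac12\E_\nu|f|-\Delta(\chi)$ to within $\beta$ for every $\chi$ in the list. Keep those whose estimate is within $4\beta$ of the largest. Then $\chi_1$ is kept, and every kept classifier has $\Delta\le8\beta$.

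Fix a kept classifier $\chi_0$. For each kept $\chi$, let $\chi\wedge\chi_0$ equal their common value where they agree, and $0$ elsewhere. Where they disagree, one of them differs from $\chi_*$ and contributes at least $|f|/2$ to $\Delta$. Hence
\[
\Delta(\chi\wedge\chi_0)\le\Delta(\chi)+\Delta(\chi_0)\le16\beta .
\]
Using unlabeled instances, estimate each $\nu(\chi\wedge\chi_0=0)$ to within $\beta$. There are two cases.

\emph{Some estimate is at least $20\beta/\gamma$.} The true probability is then at least $19\beta/\gamma$. Stop, and return the classifier equal to this $\chi\wedge\chi_0$ on $V$ and to $\chi_a$ elsewhere. By (\ref{eq:band}), its risk $\ell_\gamma$ exceeds $\ell_b^*$ by at most $(16\beta-19\beta+\beta)\Pr(V)<0$.

\emph{All estimates are smaller.} Taking $\chi=\chi_1$ shows that $\nu(\chi_0\ne\chi_*)\le21\beta/\gamma+\beta\le22\beta/\gamma$. Label fresh instances by $\chi_0$ on $V$, reading $0$ as $1$, and by $\chi_a$ elsewhere. These artificial labels cost nothing. By (\ref{eq:band}), they differ from $\chi_*$ with probability at most $23\beta\Pr(V)/\gamma\le46\beta br/\gamma$. The factor $\beta b/\gamma$ tends to $0$ with $c_0$, uniformly in $\gamma$. So (iii) and (ii) give a unit vector $a'$ with $\|a'-a_*\|\le r/2$, from which the next stage starts.

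\paragraph{Counting the labels.} Once $Cr\le\eps$, return $\chi_a$, whose excess risk is at most $\eps$ by (ii). This happens within $m$ stages. Labels are requested only by Theorem~\ref{thm:main} and by the selection step, and they number at most $Q\log(m/\delta)$ per stage. Since $\Pr(V)\ge c\eps$ in every stage, each draw from $\nu$ takes $O(1/\eps)$ unlabeled instances in expectation. The bound on the running time follows. \qed

\end{document}
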